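# Absorb and Outrun: Provable Separations between Absorbing and Other Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models with an absorbing rate matrix often generate better samples than those with a uniform one, and the first convergence bounds seemed to explain why. Those results compare upper bounds for particular samplers. The one previous separation we know of that holds against all samplers is quadratic, and it favors the uniform rate. We prove that the absorbing rate can have an essentially maximal advantage. We construct distributions on $[S]^d$ that a random-order absorbing sampler generates to total variation error $\varepsilon$ with $O(\log(1/\varepsilon))$ score evaluations, independently of $d$. On the same distributions, every sampler for the uniform rate needs $\widetilde\Omega(\min\{d,\sqrt{Sd}\})$ evaluations and $\widetilde\Omega(\sqrt d)$ parallel rounds, even with superpolynomially small score error. We then prove a dichotomy that covers the absorbing rate, all irreducible rate matrices and Gaussian noise. Either one process contains the other up to a change of time and representation, or there are distributions on which the other needs $\mathrm{polylog}(d)$ evaluations while it needs $\widetilde\Omega(\sqrt d)$ rounds. In particular, the known quadratic separation in favor of uniform and Gaussian diffusion becomes exponential. The main tool is a random code whose parts become decodable in different orders under different noising processes.

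## 1 Introduction

A discrete diffusion model corrupts each token of a sequence independently and learns to reverse the corruption [1, 2]. The main design choice is the forward process. The absorbing process replaces tokens by a mask, the uniform process replaces them by random tokens, and the Gaussian process adds noise to their embeddings. Experiments on text have often favored the absorbing process [1, 3]. This raises the question of whether it has an advantage that no sampler for the other processes can recover.

Liang, Huang, Lai, Shroff and Liang [4] gave the first convergence analysis for the absorbing rate matrix. Their $\widetilde O(d/\varepsilon)$ bound for $\tau$-leaping improved on the $\widetilde O(d^2/\varepsilon)$ bound then known for the uniform rate [6]. Later analysis closed this gap [7]. A second apparent advantage was that absorbing samplers adapt to the dual total correlation of the data [8, 9]. Uniform and Gaussian samplers turned out to share it [10, 11].

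Chen and Wang [11] then proved the first separation that holds against all samplers. On their family, uniform and Gaussian diffusion need $\widetilde\Theta(\sqrt d)$ evaluations, while absorbing diffusion needs $\widetilde\Omega(d)$. These results leave open whether the absorbing process is ever substantially faster than the best uniform sampler. They also leave open whether the choice of process can matter by more than a quadratic factor. We answer both questions affirmatively.

| Result | Fast process | Its evaluations | Slow process | Lower bound for all samplers |
|---|---|---|---|---|
| [11] | Uniform or Gaussian | $\widetilde O(\sqrt d)$ | Absorbing | $\widetilde\Omega(d)$ evaluations |
| Theorem 1 | Absorbing | $O(\log(1/\varepsilon))$ | Uniform | $\widetilde\Omega(\min\{d,\sqrt{Sd}\})$ evaluations, $\widetilde\Omega(\sqrt d)$ rounds |
| Theorem 2 | Absorbing | $O(\log(1/\varepsilon))$ | Uniform and Gaussian together | $\widetilde\Omega(\sqrt d)$ rounds |
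| Theorem 3 | Uniform or Gaussian | $\mathrm{polylog}(d)$ | Absorbing | $\widetilde\Omega(d)$ evaluations, $\widetilde\Omega(\sqrt d)$ rounds |
| Theorem 3 | Absorbing, irreducible or Gaussian | $\mathrm{polylog}(d)$ | Any process not containing it | $\widetilde\Omega(\sqrt d)$ rounds |

*Table 1: Separations between forward processes. Here $d$ is the sequence length, $S$ is the vocabulary size and $\varepsilon$ is the total variation error. A round may contain polynomially many evaluations.*

### 1.1 Our Contributions

1. **A maximal advantage for the absorbing rate.** When $S\ge d$, a constant number of absorbing evaluations can replace a nearly linear number of uniform ones. This is optimal up to logarithms, since $\widetilde O(d/\varepsilon)$ uniform steps reach KL error $\varepsilon$ on any distribution [7]. Our absorbing sampler uses a uniformly random order and never revises a token.

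2. **A dichotomy for forward processes.** We determine when one process can substitute for another. Outside the trivial case of containment, the gap is $\mathrm{polylog}(d)$ evaluations against $\widetilde\Omega(\sqrt d)$ rounds. For absorbing and Gaussian denoisers, this round bound matches the general $\widetilde O(\sqrt d)$ upper bound of [14].

3. **A reduction to one token.** All the separations follow from a single condition on the mutual information of one noisy token. We show that this condition can always be met outside the trivial case.

## 2 Preliminaries of Discrete Diffusion Models

Logarithms, the entropy $\mathsf H$ and mutual information are in base 2. Asymptotic statements are for $d\to\infty$.

A *channel* $W$ assigns to each token $c\in[S]$ a density $W(\cdot\mid c)$ on a finite or Euclidean space. We write $I(P,W)$ for the mutual information between its input and output when the input has law $P$.

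A **forward process** is a family of channels $(W_t)_{t>0}$ such that, for every $P$, the function $t\mapsto I(P,W_t)$ is continuous and nonincreasing, with limit $\mathsf H(P)$ at $0$ and limit $0$ at infinity. Applying $W_t$ independently to each token of $X\sim q_0$ gives $Y\sim q_t$.

- The *absorbing* process keeps a token with probability $e^{-t}$ and otherwise outputs an extra symbol $[\mathrm{MASK}]$.
- The *uniform* process keeps a token with probability $e^{-t}$ and otherwise outputs a uniform token.
- A process is *positive* if, for each $t$, the densities $W_t(\cdot\mid c)$ are everywhere positive, are not all equal, and have finite KL divergence from one another.

Every irreducible rate matrix $Q$ defines a positive process $W_t=e^{tQ}$, and the uniform process is an example. Gaussian noise added to an injective embedding is also positive.

The **denoiser** is $\mu_t^i(c\mid y)=\Pr(X^i=c\mid Y=y)$. A *model* is a fixed function $\hat\mu$ that estimates it. One *evaluation* at $(t,y)$ returns the distributions $\hat\mu^i_t(\cdot\mid y)$ for all $i\in[d]$.

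A **sampler** is any randomized algorithm that fixes a set of polynomially many noise levels in advance and then makes polynomially many evaluations at these levels. It may choose arbitrary inputs, use unlimited computation, and know the family from which $q_0$ comes. A *round* is a batch of evaluations chosen before any of their answers is seen.

**Assumption 1 (Denoiser Estimation Error).** A model is $\eta$-accurate if, at every level $t$ fixed by the sampler,
$$\mathrm{err}_t:=\mathbb E_{Y\sim q_t}\sum_{i=1}^d \mathrm{TV}\big(\hat\mu_t^i(\cdot\mid Y),\mu_t^i(\cdot\mid Y)\big)\le\eta .$$

A sampler **solves** a family $\mathcal F$ with error $\varepsilon$ if its output is within total variation $\varepsilon$ of $q_0$ for every $q_0\in\mathcal F$ and every $d^{-4}$-accurate model. It **fails** on $\mathcal F$ if this distance is $1-o(1)$ for some $q_0\in\mathcal F$ and some $d^{-\omega(1)}$-accurate model. Thus the slow process is always given the more accurate model.

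The denoiser determines the discrete score. For the uniform process, let $y'$ be $y$ with token $i$ changed to $c'$. Then
$$s_t(y',y)=\frac{q_t(y')}{q_t(y)}=\sum_c\mu_t^i(c\mid y)\frac{W_t(c'\mid c)}{W_t(y^i\mid c)}.$$
Define $\hat s_t$ from $\hat\mu_t$ by the same formula. Both scores lie in $[1/M,M]$ for $M=1+S/t$. Since $\hat s-s-s\ln(\hat s/s)\le(\hat s-s)^2/\hat s$, the score entropy is at most $M^3\,\mathrm{err}_t$. On any time range between $1/\mathrm{poly}(d)$ and $\mathrm{poly}(d)$, our hard uniform models therefore satisfy Assumptions 1 and 2 of [4] with $\varepsilon_{score}=d^{-\omega(1)}$.

## 3 Main Results

### 3.1 The Advantage of the Absorbing Rate

**Theorem 1.** *Let $2\le S\le d^{O(1)}$. There is a family $\mathcal F$ of distributions on $[S]^d$ with the following properties.*

*(a) For every $\varepsilon\in[1/d,1/2]$, an absorbing sampler solves $\mathcal F$ with error $\varepsilon$ using $O(\log(1/\varepsilon))$ evaluations.*

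*(b) Every uniform sampler with at most $\min\{d,\sqrt{Sd}\}/\log^6 d$ evaluations fails on $\mathcal F$.*

*(c) Every uniform sampler with at most $\sqrt d/\log^4 d$ rounds fails on $\mathcal F$.*

The lower bounds cover $\tau$-leaping, higher-order solvers, correctors and speculative methods alike. The round bound survives when the slow sampler may combine several models.

**Theorem 2.** *Fix $S\ge2$ and finitely many positive processes. There is a family satisfying Theorem 1(a) on which every sampler with at most $\sqrt d/\log^4d$ rounds fails, even if it has a model for each of these processes.*

### 3.2 A Dichotomy for Forward Processes

Two channels are *equivalent* if, under a uniform input, their posterior vectors $(\Pr(X=c\mid Y))_{c\in[S]}$ have the same law. This is Blackwell equivalence [17]. A process $\mathsf B$ *contains* a process $\mathsf A$ if every channel of $\mathsf A$ is equivalent to a channel of $\mathsf B$.

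**Theorem 3.** *Fix $S\ge 2$. Let $\mathsf A$ be absorbing or positive, and let $\mathsf B$ be any forward process.*

*(a) Suppose that $\mathsf B$ contains $\mathsf A$. If an $\mathsf A$-sampler solves a family with error $\varepsilon$, then a $\mathsf B$-sampler with the same numbers of evaluations and rounds has error $\varepsilon+o(1)$ on it for every $d^{-\omega(1)}$-accurate model.*

*(b) Otherwise, there is a family that an $\mathsf A$-sampler solves with error $o(1)$ using $O(\log^8d)$ evaluations, and on which every $\mathsf B$-sampler with at most $\sqrt d/\log^4d$ rounds fails.*

*In case (b), one round suffices if $\mathsf A$ is positive. If $\mathsf B$ is absorbing, then every $\mathsf B$-sampler with at most $d/\log^3d$ evaluations also fails.*

None of the absorbing, uniform and Gaussian processes contains another. Only the first has point-mass posteriors, and only the last has infinitely many posteriors. For two irreducible rate matrices on $[S]$, containment holds only when they are proportional (Appendix F). All these pairs are therefore separated in both directions.

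As in [11, 12], accuracy is measured under $q_t$, the distribution on which the model is trained. Some such restriction is necessary for Theorem 3. An exact Gaussian denoiser for one-hot embeddings recovers every absorbing conditional in the limit of very large inputs.

### 3.3 From One Token to a Separation

Let $W$ be the channel used by the fast sampler, and let $\mathcal V$ be the set of channels available to the slow one. Let $P,P'$ be laws on $[S]$, and put $\alpha=I(P,W)$ and $\beta=I(P',W)$.

**Assumption 2 (Information Gap).** We have $S\le d^{O(1)}$. There is $g\le1$ with $g=\Omega(1/\log d)$ such that $\mathsf H(P)\ge\alpha+g$ and $\beta\ge g$, and every $V\in\mathcal V$ satisfies
$$\text{(I)}\ \ I(P,V)\ge\alpha+g\qquad\text{or}\qquad\text{(II)}\ \ I(P',V)\le\beta-g .$$

Set $\delta=g/10$ and $\kappa=\lceil\log^2d\rceil$. We split a string into a prefix of length $n=rm$, made of blocks $1,\dots,r$ of length $m$, and a suffix of length $n'=d-n$, called block $0$. We use two choices of parameters.

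- In the **clique ensemble**,
$$r=\big\lfloor\sqrt{\delta d/(20\kappa)}\big\rfloor,\qquad m=\lfloor d/(2r)\rfloor,\qquad a_j=\lceil m(\alpha+\delta)\rceil+5\kappa j\quad(j\in[r]).$$
- In the **hidden-rate ensemble**, $n$ is the same, but $r=1$ and $m=n$. The number $a_1$ is a uniformly random integer in $[n(\alpha+\delta),n(\alpha+2\delta)]$.

In both ensembles, let
$$b=\lfloor n\alpha+n'\beta\rfloor,\qquad a_0=b-\sum_{j=1}^ra_j+\binom r2,\qquad \Pi=P^{\otimes n}\otimes P'^{\otimes n'}.$$
For large $d$,
$$m(\alpha+\delta)\le a_j\le m(\alpha+2\delta)\quad(j\in[r]),\qquad a_0\ge n'(\beta-3\delta),\qquad r+\kappa=o(\delta m).\tag{1}$$

The target is built from the following independent random choices.

1. Part $j\in[r]$ has a potential *vertex* $(u,\iota)$ for each label $u\in[S]^m$ and index $\iota\in[2^{a_j}]$. It is present with probability $P^{\otimes m}(u)$.
2. Each *edge* between potential vertices of different parts is present with probability $1/2$.
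3. For each choice $K$ of one potential vertex per part, each $v\in[S]^{n'}$ and each $\iota\in[2^{a_0}]$, there is a *suffix coin* with success probability $P'^{\otimes n'}(v)$.

The *word* $\omega=(K,v,\iota)$ is present if all vertices and edges of $K$ are present and its coin succeeds. Its string $x_\omega$ consists of the labels of $K$ followed by $v$. Define
$$\bar q=2^{-b}\sum_{\omega\text{ present}}\delta_{x_\omega},\qquad q_0=\bar q/|\bar q|,$$
where $|\bar q|$ is the total mass. Note that $\mathbb E\bar q=\Pi$.

The next four propositions hold under Assumption 2. Their probabilities refer to the choice of the target.

**Proposition 1.** *Let $W$ be absorbing. Suppose that, in each of $P$ and $P'$, the nonzero probabilities are bounded away from 1 and are within a constant factor of one another. In either ensemble, the following holds with probability at least $1/2$. For every $\varepsilon\in[1/d,1/2]$, the sampler of Appendix B solves $\{q_0\}$ with error $\varepsilon$ using $O(\log(1/\varepsilon))$ evaluations.*

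**Proposition 2.** *Let $W$ be a fixed channel of a positive process, and let $P,P'$ be fixed laws of full support. In either ensemble, with probability $1-o(1)$, the sampler of Appendix C solves $\{q_0\}$ with error $o(1)$ using one round of $\lceil\log^8d\rceil$ evaluations.*

**Proposition 3.** *In the clique ensemble, any sampler that uses channels in $\mathcal V$ and fewer than $r/(12\kappa)$ rounds fails on $\{q_0\}$ with probability $1-o(1)$.*

The last proposition needs one more parameter. For $X\sim\Pi$ and its output $Y$ under $V$, the *information density* of the prefix is
$$\log\frac{\Pr(X^{1:n}\mid Y)}{P^{\otimes n}(X^{1:n})}.$$
We say that $\mathcal V$ has *width* $\Delta$ if, for each $V\in\mathcal V$, this quantity is within $\Delta$ of some function $c_V(Y)$, except with probability $2^{-\Omega(\kappa)}$.

**Proposition 4.** *Suppose that $\mathcal V$ has width $\Delta$. In the hidden-rate ensemble, any sampler that uses channels in $\mathcal V$ and $o(\delta d/(\Delta+\kappa))$ evaluations fails on $\{q_0\}$ with probability $1-o(1)$.*

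## 4 Overview of Key Proof Techniques

**Changing the order of decoding.** Under $W$, the prefix carries too little information to be decoded alone. Together with the suffix, it carries just enough to determine a whole word. The fast process therefore meets a single transition, at the known information level $b$.

Under a channel of type (II), the suffix looks like independent noise even when the prefix is known. Under a channel of type (I), a typical input already determines the prefix. The slow sampler must therefore generate a prefix without help from the suffix, and we make this step hard. The layering is that of superposition coding [18], and the analysis uses soft covering [19].

**Making the prefix sequential (Proposition 3).** Blocks with staggered rates appear in the parallel lower bounds of [13, 15, 16]. Keeping their transitions apart allows about $d^{1/3}$ blocks. We let the transitions of about $\sqrt d$ blocks overlap, and require their codewords to form a clique.

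The staggering ensures that few blocks are close to being decoded at any typical input. An accurate denoiser can then be computed from one greedily grown clique and a list of its neighbors. The greedy search finds only vertices exposed in earlier rounds. The list may contain new vertices, but the edges between them are fresh coin flips. Each round therefore adds only $O(\kappa)$ to the size of the largest exposed clique.

**Crossing a known transition (Propositions 1 and 2).** An absorbing sampler knows exactly how much information it has revealed. It can jump to just below $b$ and cross the transition one token at a time.

For a positive channel, the information fluctuates by about $\sqrt d$. At a random input, the heaviest word has posterior weight near $d^{-1/2}$, as in the random energy model [21] at its critical temperature. With probability $1/\mathrm{polylog}(d)$, however, one word outweighs the fluctuations of all the others. We read the entire word from the small bias it leaves in the denoiser.

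## 5 Related Works

**Convergence analyses of discrete diffusion.** Uniformization and $\tau$-leaping were analyzed for the uniform rate in [2, 5, 6] and for the absorbing rate in [4]. Bounds in terms of total and dual total correlation appear in [7–11]. The lower bound for the uniform rate in [7] concerns $\tau$-leaping, and other samplers avoid it [10].

**Lower bounds for all samplers.** Xun and Price [12] proved an $\widetilde\Omega(\sqrt d)$ evaluation bound for Gaussian diffusion. Chen and Wang [11] treated uniform and absorbing diffusion. Both use a random code of hidden rate and a model that is uninformative outside a critical window. Proposition 4 follows their argument. The new element is the suffix, which removes the hidden rate as an obstacle for one chosen process.

**Parallel sampling.** Anari, Gao and Rubinstein [13] proved an $\widetilde\Omega(d^{1/3})$ round bound for conditional marginals, in the spirit of Karp, Upfal and Wigderson [16]. Kou and Wang [15] proved round bounds for diffusion sampling using codebooks of separated rates. Anari et al. [14] gave $\widetilde O(\sqrt d)$-round samplers for coordinate and Gaussian denoisers.

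## 6 Conclusion

The absorbing rate matrix can reduce the cost of sampling from nearly linear to constant, and no uniform sampler can recover this advantage. Every irreducible rate matrix, and Gaussian noise as well, has an exponential advantage of its own on other data. Our targets are random codes, and our lower bounds are worst-case over accurate models, so they do not decide which process is better for natural language. It would be useful to learn whether the order of decoding in real data changes with the forward process in a similar way.

## Appendix A: List of Notations and Basic Estimates

A quantity is *negligible*, written $\mathrm{negl}$, if it is $2^{-\Omega(\kappa)}$ uniformly over the channels under discussion. In the hidden-rate ensemble, we condition on $a_1$ unless stated otherwise.

Fix a channel, and let $\nu$ be the output law when $X\sim\Pi$. Fix an output $y$ of positive density. Our hard models give a fixed answer at all other outputs. Let $\Pi^y=\bigotimes_i\pi^i$ be the posterior of $X\sim\Pi$ given $y$, and write $\Pi^y[f]$ for an expectation under it. For $0\le j\le r$ and $D\subseteq[r]$, define
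$$\ell_j(x)=\sum_{i\in\text{block }j}\log\frac{\pi^i(x^i)}{\Pi^i(x^i)},\qquad z_j=\ell_j-a_j,\qquad G_D=\sum_{j\in D}z_j+\binom{|D|}2 .$$
Put $\ell=\sum_{j=0}^r\ell_j$ and $w=2^{\ell-b}=2^{G_{[r]}+z_0}$. Finally, let
$$Z[f]=\sum_{\omega\text{ present}}w(x_\omega)f(x_\omega).$$
The noised target has density $Z[1]/|\bar q|$ with respect to $\nu$, and its denoiser is $Z[\mathbb 1\{x^i=c\}]/Z[1]$. We pass to normalized quantities using the inequality
$$\|u\|_1\,\mathrm{TV}\big(u/\|u\|_1,\ v/\|v\|_1\big)\le\|u-v\|_1\qquad(u,v\ge0).\tag{2}$$

**Lemma 1 (Concentration).** *Fix $c>0$. Let $X\sim\Pi$, and let $Y$ be its output under any channel. Except with negligible probability, every $\ell_j$ differs from its mean by at most $c\delta$ times the length of block $j$.*

A *selection* $J$ on $D_J\subseteq[r]$ consists of one potential vertex from each part in $D_J$. It is present if its vertices and edges are present. Its labels determine $G_J:=G_{D_J}$. Write $\Pi^y[\cdot\mid J]$ for conditioning on these labels, and $Z_J[f]$ for the part of $Z[f]$ that comes from words containing $J$. Selections with $G_J=-\infty$ contribute nothing and are omitted. Summing over labels and indices gives, for each $D$,
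$$\sum_{J:\,D_J=D}\Pr(J\text{ present})\,2^{G_J}\,\Pi^y[f\mid J]=\Pi^y[f].\tag{3}$$

**Lemma 2 (Moments).** *Let $J$ be a selection on $D$.*

*(a) $\mathbb E[Z_J[f]\mid J\text{ present}]=2^{G_J}\Pi^y[f\mid J]$.*

*(b) Given that a word $\omega$ is present, the expected total weight $w$ of the other present words is at most $\sum_{C\subseteq[r]}2^{G_C(x_\omega)}$.*

*(c) For $j\in[r]\setminus D$, let $E_j$ be an event about block $j$, with $\phi_j=\Pi^y(E_j)>0$. Write $\phi_C=\prod_{j\in C}\phi_j$ and $\phi=\phi_{[r]\setminus D}$. If $0\le f\le\prod_j\mathbb 1_{E_j}$ on strings with the labels of $J$, then*
$$\mathrm{Var}(Z_J[f]\mid J\text{ present})\le(2^{G_J}\phi)^2\,\sup_{x}\Big(\sum_{\emptyset\ne C\subseteq[r]\setminus D}\frac{2^{G_{D\cup C}-G_D}}{\phi_C}+\frac{w\,2^{-G_D}}{\phi}\Big),$$
*where the supremum is over such strings with $f(x)>0$. For $J=\emptyset$, the variance of $\mathbb E[Z[f]\mid\text{graph}]$ obeys the same bound without the last term.*

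Call $x$ *quiet* if $z_j\le-r-\kappa$ for all $j\in[r]$. For such $x$,
$$\sum_{C\neq\emptyset}2^{G_C}\le(1+2^{-\kappa})^r-1=\mathrm{negl}.$$
By (1), $x$ is quiet whenever $\ell_j\le m(\alpha+\delta/2)$ for all $j\in[r]$.

Let $0\le f\le1$ and $u>0$. Apply Lemma 2(c), with $J=\emptyset$ and $\phi_j=1$, to the restriction of $f$ to quiet strings with $w\le u$. Bounding the remainder by its mean gives
$$\mathbb E\big|Z[f]-\Pi^y[f]\big|\le2\,\Pi^y(\text{not quiet, or }w>u)+\sqrt u+\mathrm{negl}.\tag{4}$$
In the same way,
$$\mathbb E\big|\mathbb E[Z[f]\mid\text{graph}]-\Pi^y[f]\big|\le2\,\Pi^y(\text{not quiet})+\mathrm{negl}.\tag{5}$$
For a channel with constant output, (4) shows that $\mathbb E\big||\bar q|-1\big|$ is negligible. We may therefore assume $1/2\le|\bar q|\le2$.

Let $\mathcal X$ be the set of strings in the support of $q_0$ whose prefix labels $u_j$ all satisfy $P^{\otimes m}(u_j)\le2^{-a_j-\kappa}$. Apply Lemma 1 to the noiseless channel, and use $\mathsf H(P)\ge\alpha+g$ and $\mathbb E\bar q=\Pi$. This gives $q_0(\mathcal X)=1-\mathrm{negl}$, except with negligible probability.

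To prove a lower bound, it thus suffices to construct a model such that:

- $\mathbb E[|\bar q|\,\mathrm{err}_t]$ is negligible at each level, and
- the output lies in $\mathcal X$ with probability $o(1)$, averaged over the target.

Markov's inequality and a union bound over the polynomially many levels then show that the sampler fails with probability $1-o(1)$.

## Appendix B: Proof of Proposition 1

The *surprisal* of a partly masked string is the sum of $\log(1/\Pi^i(x^i))$ over its visible positions. It equals $\ell$ for every consistent completion. Fix an integer $1\le L=O(\log d)$. The sampler draws a uniformly random order of the positions and runs three stages.

1. Reveal tokens independently from $\Pi$ as long as every possible value of the next token keeps the surprisal at most $b-L$. Call the result $Y_1$.
2. Reveal tokens one at a time from the model until the surprisal reaches $b+L$ or no mask remains. Call the result $Y_2$.
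3. Reveal all remaining tokens independently from one evaluation at $Y_2$.

With $k$ visible tokens, it uses the level $t_k$ given by $e^{-t_k}=(k+1)/(d+2)$.

After the first step of stage 2, the surprisal exceeds $b-L-O(1)$. Each further step adds $\Omega(1)$. Hence there are $O(L)$ evaluations.

**The stopping points are quiet.** Apply the same stopping rules to $X\sim\Pi$, and generate the order by independent uniform clocks in $[0,1]$. Let $\rho$ be the probability that $W$ keeps a token, so that $\alpha=\rho\mathsf H(P)$ and $\beta=\rho\mathsf H(P')$. Put $\rho'=\rho+\delta/(4\mathsf H(P))$, which is at most 1.

By Lemma 1, except with negligible probability, the total surprisal at clock time $\rho'$ is at least $b+\delta n/8$, and each prefix block has surprisal at most $m(\alpha+\delta/2)$. Both stages have then ended. Thus $Y_2$ has surprisal at least $b+L$, and all completions of $Y_1$ and $Y_2$ are quiet.

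**Stage 1.** For a fixed order, the possible values of $Y_1$ partition the strings into subcubes. On the subcube $y$, we have $\bar q(y)=\Pi(y)Z[1]$ and $w\le2^{-L}$. By (2) and (4), the laws of the order and $Y_1$ under $\Pi$ and under $q_0$ have expected total variation distance $O(2^{-L/2})$.

**Stage 3.** Suppose that a word is present, and that its $Y_2$ is quiet with surprisal at least $b+L$. By Lemma 2(b), the other words have expected total weight at most 2. Each word consistent with $Y_2$ has weight at least $2^L$. Another such word therefore exists with probability at most $2^{1-L}$. Consequently, the expected $\bar q$-mass of strings not determined by their $Y_2$ is $O(2^{-L})$.

Apply Markov's inequality to these two errors and sum over $L$. With probability at least $1/2$, both are $O(2^{-L/4})$ for all the values of $L$ under consideration.

**Model error.** Couple the sampler step by step with the process that reveals a true sample from $q_0$ in the same order. In that process, the state after $k$ reveals has law $q_{t_k}$ conditioned on having $k$ visible tokens. Since $k$ is a mode of $\mathrm{Bin}(d,e^{-t_k})$, the conditioning event has probability at least $1/(d+1)$.

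Model errors therefore break the coupling with total probability at most $d(d+1)d^{-4}$. If $Y_2$ determines the sample, the exact last stage is deterministic and introduces no further error. Taking $L=4\log(1/\varepsilon)+O(1)$ completes the proof. ∎

## Appendix C: Proof of Proposition 2

Put
$$\lambda=\log d,\qquad w_0=\lambda^4/\sqrt d,\qquad \xi=\lambda^3w_0,\qquad h_{i,c}(x)=\mathbb 1\{x^i=c\}-\pi^i(c).$$
Constants may depend on $W$, $P$ and $P'$. Let $X\sim\Pi$, with output $Y$ under $W$.

We use the Berry–Esseen theorem in the following form. A sum of at most $d$ independent terms with bounded third absolute moments and variance $\Omega(d)$ has a distribution function within $O(d^{-1/2})$ of that of the Gaussian with the same mean and variance.

**Typical outputs.** The information density of one token is not almost surely a function of the input alone, nor of the output alone. By positivity, either case would force all rows of $W$ to be equal. Hence, for some $c_0>0$, both $\mathrm{Var}(\ell\mid X)$ and $\mathrm{Var}(\ell\mid Y)$ are at least $c_0d$, except with exponentially small probability.

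Conditional third moments of the summands are uniformly bounded. Given $X$, this follows from full support and the exponential moment in the proof of Lemma 1. Given $Y$, it follows because $p|\log p|^3$ is bounded on $[0,1]$. If $\mathrm{Var}(\ell\mid y)\ge c_0d$, then every interval $I$ satisfies
$$\Pi^y(\ell\in I)=O\big((1+|I|)/\sqrt d\big),\tag{6}$$
and the same holds with one summand removed.

Let $\mathcal Y$ be the set of such $y$ for which also $\Pi^y(w\le w_0)\ge1/\lambda$. The variable $\mathbb E[\ell\mid Y]$ has mean $b+O(1)$ and variance $O(d)$. Chebyshev's inequality and Berry–Esseen therefore give $\nu(\mathcal Y)=1-o(1)$. For $y\in\mathcal Y$,
$$\begin{aligned}
\Pi^y[w\mathbb 1\{w\le w_0\}]&=O(w_0/\sqrt d),\\
\Pi^y[w^{-1}\mathbb 1\{w>w_0\}]&=O(\lambda^{-4}),\\
\big|\Pi^y[h_{i,c}\mathbb 1\{w\le w_0\}]\big|&=O(1/\sqrt d).
\end{aligned}\tag{7}$$
The first two bounds follow by summing (6) over unit intervals. For the third, write the expectation as
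$$\sum_{c'}\pi^i(c)\pi^i(c')\big[\Pi^y(w\le w_0\mid x^i=c)-\Pi^y(w\le w_0\mid x^i=c')\big].$$
Apply (6) without summand $i$, and use the boundedness of $p|\log p|$.

**At most one heavy word.** Call a present word *heavy* if $w>w_0$, and let $N$ be the number of heavy words. Call $y\in\mathcal Y$ *clean* if $N\le1$ and, for a large constant $C$ and all $i,c$,
$$\frac1{2\lambda}\le Z[\mathbb 1\{w\le w_0\}]\le2,\qquad \big|Z[h_{i,c}\mathbb 1\{w\le w_0\}]\big|\le C\lambda w_0 .$$

Given the graph, the words are present independently. By Lemma 1, $X$ is quiet under $W$ except with negligible probability. Apply (5), after rescaling by at most $\sqrt d$ and splitting into signs. On average over $y\sim\nu$, conditioning on the graph changes the means of the above sums and of $N$ by a negligible amount. The same holds for the variance bound $\mathbb E[Z[w\mathbb 1\{w\le w_0\}]\mid\text{graph}]$.

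By (7), for all but a negligible set of graphs and outputs in $\mathcal Y$, each of the above sums has independent terms bounded by $w_0$ and variance at most $w_0^2$. Bernstein's inequality bounds its deviation by $O(\lambda w_0)$ with probability $1-d^{-3}$. For these graphs and outputs, we also have
$$\mathbb E[N(N-1)\mid\text{graph}]\le\mathbb E[N\mid\text{graph}]^2=O(\lambda^{-8}).$$
The exceptional set contributes negligibly to $\mathbb EN$, again by (5). Therefore, averaging over the target and $y\sim\nu$,
$$\mathbb E\big[(1+N)\,\mathbb 1\{y\in\mathcal Y,\ y\text{ not clean}\}\big]=O(\lambda^{-8}).\tag{8}$$

**Reading the word.** At a clean $y$, let $x_*$ be the string of the heavy word and put $\theta=w(x_*)/Z[1]$. Put $\theta=0$ if there is no heavy word. The true denoiser is within $\xi/2$ of $\pi^i(c)+\theta h_{i,c}(x_*)$ in every entry.

At clean points, the noised target has density at least $1/(4\lambda)$ with respect to $\nu$. For any $d^{-4}$-accurate model, the clean points where some entry has error above $\xi/2$ thus have $\nu$-measure $O(\lambda d^{-4}/\xi)$. At the remaining clean points,
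$$\big|\hat\mu^i(c\mid y)-\pi^i(c)-\theta h_{i,c}(x_*)\big|\le\xi\qquad\text{for all }i,c.\tag{9}$$

If $\max_{i,c}|\hat\mu^i(c\mid y)-\pi^i(c)|\ge4\xi$, propose the string
$$\hat x^i=\arg\max_c\ \big\{\hat\mu^i(c\mid y)-(1-3\xi)\pi^i(c)\big\}.$$
Under (9), a proposal implies $\theta\ge3\xi$. The expression in braces is then at least $2\xi$ at $c=x_*^i$ and at most $\xi$ elsewhere. Hence $\hat x=x_*$.

Conversely, define
$$\mathcal A=\big\{(x,y):\ y\in\mathcal Y,\ \ w(x)\ge30\xi,\ \ \min_i\pi^i(x^i)\le1/2\big\}.$$
If $(x_*,y)\in\mathcal A$, then $\theta\ge w(x_*)/(w(x_*)+2)\ge10\xi$, so a proposal is made.

**Correcting the law.** Let
$$\psi(x)=2^b\,\nu\{y:(x,y)\in\mathcal A\}=\mathbb E[w^{-1}\mathbb 1_{\mathcal A}\mid X=x],\qquad\psi_0=\lambda^{-15/2}.$$
The sampler can compute $\psi$, which does not depend on the random code. A *trial* draws $y\sim\nu$ and evaluates the model. If it proposes $\hat x$ with $(\hat x,y)\in\mathcal A$ and $\psi(\hat x)\ge\psi_0$, it accepts with probability $\psi_0/\psi(\hat x)$.

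If every present word with $(x_\omega,y)\in\mathcal A$ were proposed, and nothing else, the accepted measure would be $\psi_0\,\bar q\,\mathbb 1\{\psi\ge\psi_0\}$. By (8) and Markov's inequality, with probability $1-o(1)$ the actual accepted measure is within $o(\psi_0)$ of this one in $L^1$, for every accurate model.

It remains to show that $\Pi(\psi<\psi_0)=o(1)$. Fix $\epsilon>0$. Outside a set of $x$ of measure $\epsilon$, we have $|\mathbb E[\ell\mid x]-b|=O_\epsilon(\sqrt d)$ and $\mathrm{Var}(\ell\mid x)=\Theta(d)$. Berry–Esseen gives a constant $\Lambda=\Lambda(\epsilon)$ such that, for these $x$,
$$\Pr\big(30\xi\le w\le2^\Lambda\cdot30\xi\ \big|\ X=x\big)\ge2/\sqrt d .$$

The unconditional probability that $w$ lies in this range while $(X,Y)\notin\mathcal A$ is $o(1/\sqrt d)$. Indeed, (6) and $\nu(\mathcal Y)=1-o(1)$ handle the condition $y\in\mathcal Y$. The last condition in $\mathcal A$ fails with exponentially small probability, because each position satisfies it independently with probability $\Omega(1)$.

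By Markov's inequality, all $x$ outside a set of measure $\epsilon+o(1)$ satisfy
$$\psi(x)\ge\frac{2^{-\Lambda}}{30\xi\sqrt d}=\Omega_\epsilon(\lambda^{-7})\ge\psi_0 .$$
Since $\epsilon$ is arbitrary, $\Pi(\psi<\psi_0)=o(1)$. As $\mathbb E\bar q=\Pi$, the same holds for $\bar q$ with probability $1-o(1)$.

Each trial therefore accepts with probability $(1+o(1))\psi_0$, and its accepted law is within $o(1)$ of $q_0$. Run $\lceil\lambda^8\rceil$ trials in parallel and output the first accepted string. ∎

## Appendix D: Proof of Proposition 3

### D.1 The model

Fix a channel $V\in\mathcal V$ and an output $y$. The label of a vertex determines its value $z$. For a fixed present selection $J$ of size $k$ and a threshold $\tau$, call a vertex *$\tau$-eligible at $J$* if it is present, lies in a part not used by $J$, is adjacent to all of $J$, and has $z+k\ge\tau$.

The mean of $2^{\ell_j}$ under $P^{\otimes m}$ is 1. By Markov's inequality, the expected number of $\tau$-eligible vertices is at most
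$$\sum_j2^{a_j-k}\,P^{\otimes m}(\ell_j\ge a_j-k+\tau)\le r2^{-\tau}.\tag{10}$$

The *greedy search* starts from the empty selection. It repeatedly adds the first $\kappa$-eligible vertex, in a fixed order, until none exists. Its result is the *core*. The *explored set* consists of the core and all vertices that are $(-4\kappa)$-eligible at the core.

We define corresponding sets for a string $x$. Start from $A=\emptyset$, and repeatedly add any $j\in[r]\setminus A$ with $z_j+|A|\ge\kappa$. By monotonicity, the final set $A(x)$ does not depend on the order of additions. Put
$$k(x)=|A(x)|,\qquad D(x)=\{j\in[r]:z_j+k(x)\ge-4\kappa\}\supseteq A(x).$$
Define
$$\widehat Z[f]=\sum_{J\text{ present}}2^{G_J}\,\Pi^y\big[f\,\mathbb 1\{D(x)=D_J\}\ \big|\ J\big],$$
where the sum includes the empty selection. Let $\widetilde Z[f]$ be the same sum over selections inside the explored set.

If the core has size $r$, the model returns the exact denoiser. Otherwise it returns $\widetilde Z[\mathbb 1\{x^i=c\}]/\widetilde Z[1]$. We interpret $0/0$ as the uniform law. The second answer depends on the target only through the explored vertices and the edges between them.

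### D.2 Accuracy

Call $J$ *admissible* if $\Pi^y(D(x)=D_J\mid J)>0$. Let $k_J$ be the size of the set obtained by running the above addition rule within $D_J$. For admissible $J$, conditional on its labels,
$$\{D(x)=D_J\}=\bigcap_{j\in[r]\setminus D_J}\{z_j<-4\kappa-k_J\}.\tag{11}$$
Indeed, on either side no index outside $D_J$ is ever added, so $k(x)=k_J$.

Condition on an admissible $J$ being present, and run the greedy search using only its vertices. This visits at most $r+1$ selections. By (10), except with probability $r(r+1)2^{-\kappa}$, no vertex outside $J$ is $\kappa$-eligible at any of them. In that case the actual search follows the same path, and all of $J$ is explored. Together with (3), this gives
$$\mathbb E\big[\widehat Z[1]-\widetilde Z[1]\big]\le r(r+1)2^{-\kappa}.\tag{12}$$

**Channels of type (I).** By Lemma 1 and (1), we have $z_j\ge\kappa$ for all $j\in[r]$, except with negligible probability. Given that such a word is present, the preceding argument shows that the core has size $r$, except with negligible probability. Summing over words shows that
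$$\int\mathbb E\big[Z[1]\,\mathbb 1\{\text{the core has size less than }r\}\big]\,d\nu$$
is negligible. The model is exact elsewhere, so $\mathbb E[|\bar q|\,\mathrm{err}_t]$ is negligible.

**Channels of type (II).** Put $\phi_j(k)=\Pi^y(z_j<-4\kappa-k)$. Call $x$ *regular* if:

1. $z_0\le-\kappa$;
2. every interval $[s,s+5\kappa)$ contains at most $\kappa$ of $z_1,\dots,z_r$;
3. $\phi_j(k(x))\ge2^{-\kappa}$ for every $j\in[r]\setminus D(x)$.

**Lemma 3 (No Cascades).** *For a channel of type (II), $X\sim\Pi$ is regular except with negligible probability. If $x$ is regular and $D=D(x)$, then every $C\subseteq[r]\setminus D$ satisfies $G_{D\cup C}-G_D\le-2\kappa|C|$.*

Let $0\le f\le1$, and let $f_{\rm reg}$ be its restriction to regular strings. Each word contains exactly one selection $J$ with $D_J=D(x_\omega)$. Thus
$$Z[f_{\rm reg}]=\sum_J Z_J\big[f_{\rm reg}\mathbb 1\{D(x)=D_J\}\big].$$
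Apply Lemma 2(c) to each admissible $J$, with the events in (11). By Lemma 3 and conditions 1 and 3, the supremum in that lemma is at most
$$\zeta=(1+2^{-\kappa})^r-1+2^{-\kappa}.$$
By Lemma 2(a), the conditional mean of each term is the corresponding term of $\widehat Z[f_{\rm reg}]$. Cauchy–Schwarz and (3) now give
$$\mathbb E\big|Z[f_{\rm reg}]-\widehat Z[f_{\rm reg}]\big|\le\sqrt\zeta\sum_J\Pr(J\text{ present})\,2^{G_J}\,\Pi^y(D(x)=D_J\mid J)=\sqrt\zeta .$$

Irregular strings contribute at most $\Pi^y(\text{irregular})$ to the mean of each of $Z[f]$ and $\widehat Z[f]$. Combining this with (12), we find that $\int\mathbb E|Z[f]-\widetilde Z[f]|\,d\nu$ is negligible. Apply this to the $dS$ token indicators and use (2). Again $\mathbb E[|\bar q|\,\mathrm{err}_t]$ is negligible.

### D.3 The round bound

Fix the sampler's random choices, and let $N=d^{O(1)}$ bound its number of evaluations. We analyze a *restricted run* that maintains a set of *known* vertices, initially empty. All edges between known vertices are exposed. Each round proceeds as follows.

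1. For every evaluation, run the greedy search using only known vertices.
2. Find all vertices that are $(-4\kappa)$-eligible at the resulting cores, and make them known.
3. Expose all edges between known vertices, and answer every evaluation using $\widetilde Z$.

This agrees with the actual run unless an unknown vertex is $\kappa$-eligible during step 1, or the known vertices contain a clique of size $r$.

Condition on the history at the start of a round. This fixes the presence of the known vertices and all edges between them. The remaining conditions say that certain unknown vertices are not both present and adjacent to all of certain sets of known vertices. Together, these conditions form a decreasing event.

Harris's inequality [20] states that increasing and decreasing events are negatively correlated under a product measure. For an unknown vertex with label $u$ and a set of $k$ known vertices from other parts, it gives
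$$\Pr(\text{present and adjacent to all }k\mid\text{history})\le P^{\otimes m}(u)\,2^{-k}.\tag{13}$$
Thus (10) still bounds the expected number of eligible unknown vertices.

It follows that an unknown vertex is $\kappa$-eligible during step 1 with probability at most $Nr(r+1)2^{-\kappa}$. It also follows that step 2 finds at most $2^{5\kappa}$ new vertices, except with probability $Nr2^{-\kappa}$.

Steps 1 and 2, and all earlier rounds, involve only edges with a previously known endpoint. The edges between the new vertices are therefore independent fair coins. When there are at most $2^{5\kappa}$ new vertices, they contain a clique of size $12\kappa$ with probability at most
$$(2^{5\kappa})^{12\kappa}\,2^{-\binom{12\kappa}2}=2^{-12\kappa^2+6\kappa}.$$
Except with negligible probability, every known clique thus has fewer than $12\kappa$ vertices from each round. With fewer than $r/(12\kappa)$ rounds, there is no known clique of size $r$, and the two runs agree.

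Finally, if the output lies in $\mathcal X$, its prefix labels belong to a present clique of size $r$. Some vertex of this clique is unknown, and its label satisfies $P^{\otimes m}(u_j)\le2^{-a_j-\kappa}$. By (13) with $k=0$, such a vertex exists with conditional probability at most $r2^{-\kappa}$. The criterion at the end of Appendix A completes the proof. ∎

## Appendix E: Proof of Proposition 4

Here $r=1$. Call an evaluation *informative* if $|c_V(y)-a_1|\le\Delta+2\kappa$, or if some present vertex has $z\ge\kappa$. The model returns the exact denoiser on informative evaluations. Otherwise it returns the laws $\pi^i$, which do not depend on the target.

**Accuracy.** For a channel of type (I), the vertex of a true sample has $z\ge\kappa$, except with negligible probability. The evaluation is then informative. Now consider a channel of type (II).

- On outputs with $c_V(y)>a_1+\Delta+2\kappa$, the same conclusion follows from the definition of width.
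- On outputs with $c_V(y)<a_1-\Delta-2\kappa$, we have $z_1\le-2\kappa$ and $z_0\le-\kappa$, except on an event of negligible probability. Then $x$ is quiet and $w\le2^{-\kappa}$. By (2) and (4), these outputs contribute a negligible error.

The model is exact on the remaining outputs. Hence $\mathbb E[|\bar q|\,\mathrm{err}_t]$ is negligible.

**Failure.** Run the sampler with the answers $\pi^i$ throughout. Its inputs and its output are then independent of $a_1$ and of the random code. By (10), each evaluation is informative with probability
$$O\Big(\frac{\Delta+\kappa}{\delta d}\Big)+2^{-\kappa}.$$
This run therefore agrees with the actual one with probability $1-o(1)$. Its output lies in $\mathcal X$ with probability at most $2^{-\kappa}$. ∎

## Appendix F: Proofs of Theorems 1–3

In each separation, we verify Assumption 2 and let $\mathcal F$ consist of the targets from both ensembles on which the fast sampler succeeds. That sampler depends only on $W$, $\Pi$ and $b$, which are common to the ensembles. By Proposition 1 or 2, $\mathcal F$ has probability at least $1/2$ in each ensemble. It therefore contains targets on which the conclusions of Propositions 3 and 4 hold. For the round bounds, note that
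$$r/(12\kappa)=\Omega\big(\sqrt{\delta d}/\log^3d\big)=\omega\big(\sqrt d/\log^4d\big).$$

### F.1 Proof of Theorem 2

Let $W$ keep each token with probability $1/2$, and let $P$ be uniform, so that $\alpha=\frac12\log S$. In each positive process, choose $V_*$ with $I(P,V_*)=\frac34\log S$. Put $P'=(1-\theta)\delta_1+\theta P$. As $\theta\to0$,
$$I(P',V_*)\le\sum_cP'(c)\,\mathrm{KL}\big(V_*(\cdot\mid c)\,\|\,V_*(\cdot\mid1)\big)=O(\theta),$$
whereas $\beta=\frac12\mathsf H(P')=\Omega(\theta\log(1/\theta))$.

Fix $\theta$ so that $I(P',V_*)\le\beta/2$ for all the chosen channels. Take $g=\min\{1/4,\beta/2\}$. By monotonicity, earlier channels of each process have type (I), and later ones have type (II). Propositions 1 and 3 apply. ∎

### F.2 Proof of Theorem 1

For $S$ below an absolute constant, Theorem 2 gives (a) and (c), and (c) implies (b). Suppose that $S$ exceeds a sufficiently large constant.

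Let $P$ be uniform on $\{1,2\}$ and let $P'$ be uniform on $[S]$. Let $V_*$ be the uniform channel with $e^{-t}=1/2$. Writing $h$ for the binary entropy, we have
$$I(P,V_*)=\Big(\frac12+\frac1S\Big)\Big(1-h\Big(\frac1{S+2}\Big)\Big)=\frac12-O\Big(\frac{\log S}S\Big),$$
$$I(P',V_*)=\frac{\log S}2-1+O\Big(\frac{\log S}S\Big).$$
Let $W$ keep a token with probability $\frac12-\frac1{2\log S}$. Then
$$\alpha=\frac12-\frac1{2\log S},\qquad\beta=\frac{\log S}2-\frac12 .$$
Assumption 2 holds with $g=1/(4\log S)$. Propositions 1 and 3 give (a) and (c).

For (b), we bound the width. Put $\rho=e^{-t}$, and let $F$ count the prefix positions whose output is the other element of $\{1,2\}$. Then $F\sim\mathrm{Bin}(n,(1-\rho)/S)$. The information density of the prefix equals a function of $Y$ minus
$$F\cdot\log\big(1+\rho S/(1-\rho)\big).$$
If $1-\rho<2^{-\kappa}$, then $F=0$ except with negligible probability. Otherwise the logarithm is at most $2\kappa$, and Bernstein's inequality gives $|F-\mathbb EF|\le\kappa(1+\sqrt{d/S})$ except with negligible probability. Thus $\Delta=2\kappa^2(1+\sqrt{d/S})$ is a valid width, and
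$$\frac{\delta d}{\Delta+\kappa}=\Omega\Big(\frac{\min\{d,\sqrt{Sd}\}}{\log^5d}\Big).$$
Proposition 4 gives (b). ∎

### F.3 Proof of Theorem 3

**Part (a).** Let $W$ and $V$ be equivalent, and give both a uniform input. From an output of $W$, draw an output of $V$ conditioned on having the same posterior vector. Given that vector, the output of either channel is independent of its input. This conversion therefore simulates $V$ on every input token. It also preserves the likelihood vector up to a scalar.

Applying the conversion to each token preserves the denoiser of every target. Fix its random choices, independently for each position and level. A $\mathsf B$-model then becomes an $\mathsf A$-model whose expected error at each level is that of the original model. If this error is $d^{-\omega(1)}$, the converted model is $d^{-4}$-accurate with probability $1-o(1)$, by Markov's inequality and a union bound. Run the $\mathsf A$-sampler on it.

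**Part (b).** We use the following fact.

**Lemma 4 (Rigidity).** *If $I(P,W)=I(P,V)$ for all $P$ of full support, then $W$ and $V$ are equivalent.*

Let $W$ be a channel of $\mathsf A$ that is equivalent to no channel $V_s$ of $\mathsf B$. With $P,P'$ ranging over laws of full support, put
$$U_+=\{s>0:\ I(P,V_s)>I(P,W)\text{ for some }P\},$$
$$U_-=\{s>0:\ I(P',V_s)<I(P',W)\text{ for some }P'\}.$$
Both sets are open. Since $0<I(P,W)<\mathsf H(P)$, the first contains all small $s$ and the second contains all large $s$. By Lemma 4, they cover $(0,\infty)$. As this interval is connected, they share a point $s_0$.

Take the laws $P,P'$ that witness $s_0\in U_+\cap U_-$. For a small constant $g$, the channels with $s\le s_0$ have type (I), and those with $s\ge s_0$ have type (II). The other conditions of Assumption 2 follow from $I(P,V_{s_0})\le\mathsf H(P)$ and $I(P',V_{s_0})\ge0$.

Apply Proposition 1 with $\varepsilon=1/d$, or Proposition 2, together with Proposition 3. If $\mathsf B$ is absorbing, the information density is a function of $Y$. The width is then zero, and Proposition 4 gives the last assertion. ∎

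**Containment for rate matrices.** Let $Q,Q'$ be irreducible rate matrices on $[S]$, and suppose that each $e^{tQ}$ is equivalent to some $e^{s(t)Q'}$. Invertible matrices have no proportional columns, so these two matrices agree up to a permutation of columns. As $t\to0$, their mutual information under a uniform input tends to $\log S$, which forces $s(t)\to0$. For small $t$, both are near the identity and the permutation is trivial. Taking matrix logarithms gives $tQ=s(t)Q'$.

## Appendix G: Proofs of Supporting Lemmas

### G.1 Proof of Lemma 1

For one token, let $\imath=\log(\pi^i(X^i)/\Pi^i(X^i))$. Then
$$\mathbb E2^{\imath}\le\mathbb E[1/\Pi^i(X^i)]\le S,\qquad\mathbb E2^{-\imath}\le1 .$$
Hence $\mathbb E2^{|\imath|}\le S+1$, and $\imath$ has sub-exponential norm $O(\log S)$ for every channel. For a block of length $m'\ge m\ge\sqrt d$, Bernstein's inequality bounds the failure probability by $2\exp(-\Omega(m'\delta^2/\log^2S))$. This is negligible, even after summing over the blocks. ∎

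### G.2 Proof of Lemma 2

For (a), fix a string with the labels of $J$. There are $2^{a_0+\sum_{j\in[r]\setminus D}a_j}$ choices of the remaining indices. The remaining edges are all present with probability $2^{-\binom r2+\binom{|D|}2}$. The remaining vertices and the suffix coin contribute the $\Pi$-probability of the remaining blocks. Multiplying by $wf$ and summing over strings gives (a).

Suppose that distinct words $\omega,\omega'$ have exactly the vertices of a selection $J'$ in common. Their suffix coins are different, so
$$\Pr(\omega'\text{ present}\mid\omega\text{ present})=\Pr(\omega'\text{ present}\mid J'\text{ present}).$$
Applying (a) to each selection $J'$ contained in $\omega$ proves (b).

For (c), condition on $J$ being present. Two distinct words that share only $J$ are independent. Fix $\omega$, and consider the other words that share with it exactly the parts in $D\cup C$. By (a), their expected contribution to $Z_J[f]$, given that $\omega$ is present, is at most $2^{G_{D\cup C}(x_\omega)}\phi/\phi_C$. Therefore the variance is at most
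$$\sum_{\omega\supseteq J}\Pr(\omega\text{ present}\mid J\text{ present})\,w(x_\omega)f(x_\omega)\Big(w(x_\omega)+\sum_{C\ne\emptyset}2^{G_{D\cup C}(x_\omega)}\frac{\phi}{\phi_C}\Big).$$
Without the last factor, the sum is at most $2^{G_J}\phi$, by (a). This proves the bound.

The variance of $\mathbb E[Z[f]\mid\text{graph}]$ is the covariance of two copies of $Z[f]$ with the same graph and independent suffix coins. In that computation, the pair $\omega=\omega'$ is counted under $C=[r]$, so the separate term $w(x_\omega)$ disappears. ∎

### G.3 Proof of Lemma 3

By Lemma 1, except with negligible probability, $\ell_0\le n'(\beta-9\delta)\le a_0-\kappa$. This is condition 1.

For condition 2, the variables $\ell_1,\dots,\ell_r$ are independent and identically distributed, while the $a_j$ are spaced by $5\kappa$. For a half-open interval $I$ of length $10\kappa$, it follows that
$$p_I:=\sum_j\Pr(z_j\in I)=\mathbb E\,\#\{j:\ell_1-a_j\in I\}\le2 .$$
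By independence, $I$ contains more than $\kappa$ of the $z_j$ with probability at most $p_I^{\kappa+1}/(\kappa+1)!$. Sum over the intervals $[5\kappa h,5\kappa(h+2))$ with $h\in\mathbb Z$. These satisfy $\sum_Ip_I\le2r$, and every interval in condition 2 lies inside one of them. The failure probability is at most $2r2^\kappa/(\kappa+1)!$.

For fixed $j$ and $k$, the events $z_j<-4\kappa-k$ and $\phi_j(k)<2^{-\kappa}$ occur together with probability at most $2^{-\kappa}$. A union bound over $j$ and $k$ gives condition 3.

Now let $x$ be regular, and put $k=k(x)$. Every $j\in D\setminus A(x)$ has $z_j+k\in[-4\kappa,\kappa)$. Hence $|D|\le k+\kappa$.

Add the elements of $C$ to $D$ in decreasing order of $z_j$. For the $i$-th element, put $h=\lfloor(i-1)/\kappa\rfloor$. Condition 2 implies $z_j+k<-4\kappa-5\kappa h$. Adding this element therefore changes $G$ by
$$z_j+|D|+i-1<-4\kappa-5\kappa h+\kappa+(h+1)\kappa\le-2\kappa .$$
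Summing over the elements of $C$ proves the claim. ∎

### G.4 Proof of Lemma 4

Let $U$ be the uniform law on $[S]$, and let $\pi$ be the random posterior vector of $W$ under $U$. For any input law $P$,
$$I(P,W)=\mathbb E\sum_cP(c)\,S\pi(c)\log\big(S\pi(c)\big)-\mathbb E\Big[S\langle P,\pi\rangle\log\big(S\langle P,\pi\rangle\big)\Big].$$
The first term is linear in $P$. Take $P=U+sv$ with $\sum_cv_c=0$, so that $S\langle P,\pi\rangle=1+sS\langle v,\pi\rangle$.

For each $k\ge2$, the coefficient of $s^k$ in the Taylor series at $s=0$ is a fixed nonzero multiple of $\mathbb E\langle v,\pi\rangle^k$. The first moment is zero, since $\mathbb E\pi=U$. Thus the function $I(\cdot,W)$ determines all moments of each bounded variable $\langle v,\pi\rangle$, and hence its law. Since $\sum_c\pi(c)=1$, these one-dimensional laws determine the law of $\pi$. ∎
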